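# The Cost of Short Symbols for Information Freshness in a Two-user Broadcast Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends independent uniform updates, each made of $K$ symbols from an alphabet of size $Q$, over a two-user broadcast erasure channel with feedback. The links are independent, with erasure probabilities $0<q_1<q_2<1$ and $p_i=1-q_i$. Feng and Yang showed that coding across updates gives the weak user an Age of Information (AoI) of $O(K)$ at no cost to the strong user. Their decoders need information about each other's erasures. We determine what is possible when each user sees only its own channel output. Let $K\to\infty$ with $Q$ and the channel fixed, and consider all schemes, linear or not, that keep the strong user's AoI optimal to first order. Within absolute constant factors, the least AoI of the weak user is
$$K\,\frac{p_1q_2}{p_2^2q_1}\cdot\frac{\ln Q}{\ln\big(1+(Q-1)q_1/q_2\big)}.$$
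The last factor can be removed if the weak user hears the strong user's acknowledgments. For binary symbols, it makes the AoI quadratic instead of linear in $q_2/q_1$. We also find the leading constant when both $q_2$ and $q_1/q_2$ tend to zero. For binary symbols, the optimal AoI divided by $K$ is then asymptotic to $3\ln 2\,(q_2/q_1)^2$.

## I. Introduction

The Age of Information at a receiver is the time since the generation of the newest update it holds [1]. When an update occupies many channel uses, its age depends on how it is encoded. Coding for AoI over erasure channels is studied in [2], [3]. Network coding for AoI with a separate stream for each user is studied in [4], [5].

The closest work to ours is that of Feng and Yang [6], in which two users follow the same stream. If the source simply moves to a new update whenever the strong user decodes, the weak user's AoI is exponential in $K$. Feng and Yang reduce it to $O(K)$ by mixing an old update into retransmissions that the weak user has already overheard. They give no lower bound for general schemes.

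In the model of [6], each user decodes from its own received sequence. In the scheme of [6], however, the meaning of a symbol depends on the past erasures of both users. A long packet can carry this information in a header, but a short symbol has no room for one. Moreover, the strong user operates at capacity and has no rate to spare.

Work on the feedback capacity of this channel meets the same issue. The capacity region is known [7], also with a common message [8] and with feedback from one user only [10], when the receivers are given the necessary erasure patterns. The cost of sending these patterns is accounted for in [9], and it vanishes for long packets. Wu and Wigger [11] give achievable rates without such side information. We are not aware of an AoI lower bound that reflects its absence.

In this paper, we show that the loss is unavoidable and determine its order. Put
$$r=\frac{q_1}{q_2},\qquad L_0=\frac{p_1^2q_2}{p_2^2q_1},\qquad \rho=\frac{\ln Q}{\ln(1+(Q-1)r)}. \tag{1}$$
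Let $\Delta^*$ be the least value, as $K\to\infty$, of the weak user's AoI divided by $K$, subject to first-order optimality at the strong user. With shared acknowledgments, the value $(3L_0+1)/(2p_1)$ is achievable for every $Q$. Without them, we prove that
$$\frac38\,\frac{L_0\,\rho}{p_1}\le\Delta^*\le 41\,\frac{L_0\,\rho}{p_1}$$
for all $Q\ge2$ and all $0<q_1<q_2<1$ (Theorem 3). Thus the order $L_0/p_1$ is attainable exactly when a symbol has $\Omega(\log(q_2/q_1))$ bits. For small $q_2$, we determine $p_1\Delta^*$ up to a factor $1+O(\sqrt{q_2})$ and an additive $1/2$, uniformly in $q_1$ and $Q$ (Theorem 4).

Specifically, we give a scheme in which erasures at the strong user bias short parity checks. The weak user exploits this bias without being told where the erasures occurred. We then bound the benefit that any scheme can offer the weak user.

Several of our tools are borrowed. The outer code is superposition coding with receiver side information [11], [12], and the confirmation step follows [13]. The converse uses the telescoping identity of [14] and a change of measure as in [17]. It leads to a single-letter expression of the kind that arises for memories with defects [15], [16], which we maximize exactly.

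## II. System Model

We use the model of [6] with the symbol alphabet $\mathbb Z_Q$ made explicit. The updates $\mathbf u_0,\mathbf u_1,\dots$ are independent and uniform on $\mathbb Z_Q^K$, and $\mathbf u_\tau$ is generated at time $\tau$. In slot $t$, which ends at time $t$, the source sends
$$X_t=f_t(\mathbf u_0,\dots,\mathbf u_{t-1},Y_1^{t-1},Y_2^{t-1})\in\mathbb Z_Q .$$
User $i$ receives $Y_{i,t}=X_t$ if $S_{i,t}=1$, and an erasure otherwise. The variables $S_{i,t}\sim\mathrm{Bernoulli}(p_i)$ are independent of each other and of the updates, and $0<p_2<p_1<1$. We write $S_t=(S_{1,t},S_{2,t})$. A scheme may also use a random seed known to all three parties.

User $i$ has *decoded* $\mathbf u_\tau$ at time $t$ if $Y_i^t$ and the seed determine $\mathbf u_\tau$. No header or other side information is provided. The age is $\delta_i(t)=t-\tau$, where $\tau$ is the latest generation time decoded so far, or $0$ if there is none. The average AoI is
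$$\Delta_i=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\delta_i(t)\,dt .$$

Let $n=K/p_1$. Every scheme has $\Delta_1\ge(3/2-o(1))n$, as Section IV-D confirms. We define
$$\Delta^*=\inf\ \liminf_{K\to\infty}\frac{\Delta_2}{K},$$
where the infimum is over sequences of schemes with $\Delta_1/n\to3/2$. The parameters $Q,p_1,p_2$ are fixed in this limit.

Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary divergence. A *$\theta$-noise* is a symbol that is set to $0$ with probability $\theta$ and is drawn uniformly otherwise. Its entropy is $\ln Q-\varphi(\theta)$, where
$$\varphi(\theta)=d\Big(\theta+\tfrac{1-\theta}{Q}\,\Big\|\,\tfrac1Q\Big).$$
Finally, for $R>0$ let
$$L(R)=1+\frac{(p_1-p_2)\ln Q}{R}.$$
In units of $n$, this is the time user 2 needs for an update if it listens for $n$ slots and then obtains the remainder at $R$ nats per slot.

## III. Adaptive Parity Coding Scheme

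### A. The Inner Code

Fix integers $\ell,J\ge1$ and $\theta\in[0,1]$. A block has $N=J\ell+1$ slots, numbered from $0$. The slots $\ell,2\ell,\dots,J\ell$ are *check slots*. The source generates a sequence $z_t$ as follows.

- Outside the check slots, $z_t$ is a fresh uniform symbol.
- In check slot $j\ell$,
$$z_{j\ell}=e_j-\sum_{s=(j-1)\ell}^{j\ell-1}z_s .$$
Here $e_j=0$ if user 1 missed at least one of the preceding $\ell$ slots. Otherwise, $e_j$ is an independent $\theta$-noise.

The source sends $X=z+U$, where the mask $U$ is uniform on $\mathbb Z_Q^N$. Let $B$ collect the fresh symbols and the $\theta$-noises, drawn in advance and independently of $U$. Successive blocks form a memoryless channel with input $(U,B)$ and outputs $\mathbf Y_1,\mathbf Y_2$.

**Lemma 1.** *Let $\beta=1-p_1^\ell(1-\theta)$. Then $I(U,B;\mathbf Y_1)=Np_1\ln Q$, $\ I(U;\mathbf Y_1)\le Jp_1^\ell\varphi(\theta)$, and*
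$$I(U;\mathbf Y_2)\ge p_2^{\ell+1}\sum_{j=1}^J\sum_{k=1}^j(q_2p_2^{\ell-1})^{k-1}\varphi(\beta^k).$$

**Proof:** Because of the mask, $X$ is uniform and independent of the erasures. Also, $\mathbf Y_1$ is a function of $(U,B)$ and user 1's erasures. This gives the first claim. By the chain rule,
$$I(U;\mathbf Y_i)=p_i\sum_t\big[\ln Q-H(z_t\mid U,Y_i^{t-1})\big].$$
Only check slots contribute. We call $\ln Q$ minus the entropy of $z_t$, given a particular observation, its *deficit*.

Consider user 1 and slot $j\ell$. If the user missed one of the preceding $\ell-1$ slots, the deficit is zero. Otherwise, which has probability $p_1^{\ell-1}$, there are two cases. If it received slot $(j-1)\ell$, the deficit is $\varphi(\theta)$. If it missed that slot, then $z_{j\ell}+z_{(j-1)\ell}$ is known, and the deficit equals that of slot $(j-1)\ell$. By induction the deficit is at most $\varphi(\theta)$, which proves the second claim.

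The $e_j$ depend on disjoint sets of user 1's erasures. They are therefore i.i.d. $\beta$-noises, independent of the fresh symbols and of user 2's erasures. Suppose that user 2 received slot $(j-k)\ell$ and, strictly between that slot and slot $j\ell$, missed exactly the $k-1$ check slots. These events are disjoint for $k=1,\dots,j$ and have probabilities $p_2^\ell(q_2p_2^{\ell-1})^{k-1}$. On the $k$th event, the user knows $z_{j\ell}$ up to a signed sum of $k$ of the $e$'s, which is a $\beta^k$-noise. The mean deficit is then at least $\varphi(\beta^k)$. ∎

### B. The Outer Code

With $\beta$ as in Lemma 1, define
$$G=\sup_{\ell\ge1,\ \theta\in[0,1]}\ \frac1\ell\Big[p_2^{\ell+1}\sum_{k\ge1}(q_2p_2^{\ell-1})^{k-1}\varphi(\beta^k)-p_1^\ell\varphi(\theta)\Big]. \tag{2}$$
Taking $\theta=0$ shows that $G>0$.

**Proposition 1.** *Let $R_1<p_1\ln Q$ and $R_2<G$. There are codes for messages $M_1,M_2$ of these rates, with vanishing error probability, such that user 2 recovers $M_2$, and user 1 recovers $M_1$ if it knows $M_2$.*

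**Proof:** By Lemma 1, some inner code has $I(U;\mathbf Y_2)-I(U;\mathbf Y_1)>NR_2$. Split $M_1$ into $(M',M'')$ with rates proportional to $I(U;\mathbf Y_1)$ and $I(B;\mathbf Y_1|U)$. These two quantities sum to $Np_1\ln Q>NR_1$. Draw random $U$-codewords indexed by $(M_2,M')$ and random $B$-codewords indexed by $M''$.

User 2 decodes $(M_2,M')$, whose rate per block is below $I(U;\mathbf Y_2)$. User 1 decodes $M'$ and then $M''$. Each nonzero rate is below the corresponding mutual information, so the channel coding theorem applies. ∎

### C. The Updating Cycle

Fix $0<R<G$ and write $L=L(R)$. Time is divided into frames of $(1+o(1))n$ slots, each beginning with a fresh update. A cycle consists of $\lfloor L\rfloor+1$ frames. As in [6], it has two phases.

- **Phase 1.** In the first frame, the source sends a uniform random codeword for the update $\mathbf w$. With high probability, user 1 recovers $\mathbf w$, and user 2 receives $(p_2+o(1))n$ symbols. Together with these symbols, a random hash of $\mathbf w$ of $(L-1+o(1))nR$ nats identifies $\mathbf w$ with high probability.
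- **Phase 2.** Each later frame is divided into subframes that use Proposition 1, with $R_2=R$ and $R_1\to p_1\ln Q$. The message $M_1$ is a piece of the current update. The message $M_2$ is the next piece of the hash, which user 1 can compute.

We let the number of subframes grow, and the rate margins vanish, slowly enough that the error probability of a cycle tends to zero. User 2 then recovers $\mathbf w$ at time $(L+o(1))n$ in the cycle.

The model requires decoding with certainty. The source knows both outputs, so it knows whether an estimate is correct. After each estimate of an update, it repeats a one-symbol verdict $\lceil\sqrt K\rceil$ times. A user that receives a positive verdict has decoded.

Cycles succeed independently with probability $1-o(1)$, so failures add $o(K)$ to each AoI. Hence $\Delta_1\le(3/2+o(1))n$ and
$$\Delta_2\le\Big(L+\frac{\lfloor L\rfloor+1}{2}+o(1)\Big)n .$$
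Letting $R\uparrow G$ gives the following theorem.

**Theorem 1.** *For all $Q\ge2$ and $0<p_2<p_1<1$, we have $p_1\Delta^*\le\frac32L(G)+\frac12$.*

**Remark (shared acknowledgments).** Suppose user 2 is told user 1's erasures. Take $\ell=1$ and $\theta=0$, so that $z_t$ is repeated until user 1 receives it, as in the one-sided feedback scheme of [10]. In Lemma 1, $\varphi(q_1^k)$ can now be replaced by $q_1^k\ln Q$. The rate becomes $R=p_2^2q_1\ln Q/(1-q_1q_2)$, which is also the rate of the renewal reward process in [6, Proposition 1]. Since $L(R)=L_0$, we obtain $\limsup\Delta_2/K\le(3L_0+1)/(2p_1)$ for every $Q$.

## IV. Lower Bound on the AoI at the Weak User

Define
$$\gamma=\max_{\theta\in[0,1]}\big[p_2\varphi(q_1+p_1\theta)-p_1\varphi(\theta)\big],\qquad \Gamma=\frac{p_2}{p_1}\gamma . \tag{3}$$
Note that $0<\Gamma\le p_2\ln Q$. We will show that, while user 1 receives one update at capacity, user 2 learns about other updates at rate at most $\Gamma$. We analyze one slot, then one frame, and then a run of frames.

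### A. Analysis of One Slot

For $m\in[q_1,1]$ and $\nu\in[0,1]$, let
$$j(m)=h(q_1)-m\,h(q_1/m),\qquad \Psi(\nu)=\max_m\exp\Big(-\frac{j(m)+q_2d(m\|\nu)}{q_1}\Big).$$

**Lemma 2.** *The function $\Psi$ is concave, and $q_1\ln(Q\Psi(1/Q))=\gamma$. The maximizer in (3) satisfies $q_1+p_1\theta\le r$.*

**Proof:** The function $\Psi$ is continuous, with $\Psi(0)=0$ and $\Psi(1)=1$. Let $0<\nu<1$. Since $j'(m)=\ln(1-q_1/m)$, the function $j(m)+q_2d(m\|\nu)$ is strictly convex in $m$. Its minimizer $m=m(\nu)$ is interior and solves
$$\frac{\nu(1-m)}{m(1-\nu)}=\Big(1-\frac{q_1}{m}\Big)^{1/q_2}. \tag{4}$$
In particular, $m>\nu$. Put $x=rp_2/m$. Subtracting both sides of (4) from one gives
$$\frac{m-\nu}{m(1-\nu)}=\frac1{q_2}\int_0^{q_1/m}(1-v)^{p_2/q_2}dv\le\frac rm\cdot\frac{1-e^{-x}}{x}\le\frac{r}{m(1+x/2)} .$$
Therefore
$$\frac{m-\nu}{1-\nu}\le r,\qquad \frac{r(1-m)}{m-\nu}\ge1-r+\frac x2 . \tag{5}$$

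Let $\psi=\ln\Psi$. The envelope theorem and differentiation of (4) give
$$\psi'=\frac{m-\nu}{r\nu(1-\nu)},\qquad \nu(1-\nu)m'=m(1-m)-\frac{r(1-m)^2}{1-r+x}.$$
It follows that
$$r\nu^2(1-\nu)^2(\psi''+\psi'^2)=\frac{(1-r)(m-\nu)^2}{r}-\frac{r(1-m)^2}{1-r+x}.$$
This is nonpositive by (5), because $(1-r+x/2)^2\ge(1-r)(1-r+x)$. Thus $\Psi''\le0$.

Now take $\nu=1/Q$ and write $m=q_1+p_1\alpha$. Expanding the definitions gives
$$q_1\ln Q-j(m)-q_2d(m\|1/Q)=p_2d(m\|1/Q)-p_1d(\alpha\|1/Q).$$
This concave function of $\alpha$ has positive derivative at $\alpha=1/Q$. Its maximizer therefore has the form $\alpha=\theta+(1-\theta)/Q$ with $\theta\in[0,1]$, and its maximum is $\gamma$. Finally, $(m-\nu)/(1-\nu)=q_1+p_1\theta$, so (5) gives the last claim. ∎

**Lemma 3.** *Let $X$ have any distribution $\pi$ on $\mathbb Z_Q$, and let $S\sim\mathrm{Bernoulli}(p_1)$ be independent of $X$. Let $Y$ equal $X$ if $S=1$ and be an erasure otherwise. For every finite-valued $V$ jointly distributed with $(X,S)$,*
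$$p_2I(V;X)-I(V;Y)\le\gamma .$$

**Proof:** Set $\hat X=X$ when $S=0$. When $S=1$, draw $\hat X$ independently from the law of $X$ given $V$ and $S=0$, chosen arbitrarily where it is undefined. Then $\hat X$ and $Y$ are independent given $V$. Replacing $V$ by $(V,\hat X)$ preserves $I(V;Y)$ and does not decrease $I(V;X)$. We may thus assume that $V$ determines $\hat X$, so that $I(V;X|Y)=q_1H(X)$.

Expanding $I(V;X,S)$ in two ways now gives
$$p_2I(V;X)-I(V;Y)=q_1H(X)-I(V;S|X)-q_2I(V;X).$$
Let $m_x=\mathbb P(\hat X=x|X=x)$ and $\nu_x=\mathbb P(\hat X=x)$. Apply data processing to the indicator of $\hat X=x$. Since $S=0$ implies $\hat X=X$, we obtain
$$I(V;S|X=x)\ge j(m_x),\qquad I(V;X)\ge\sum_x\pi_xd(m_x\|\nu_x).$$
By Jensen's inequality and Lemma 2,
$$p_2I(V;X)-I(V;Y)\le q_1\sum_x\pi_x\ln\frac{\Psi(\nu_x)}{\pi_x}\le q_1\ln\sum_x\Psi(\nu_x)\le\gamma .\qquad∎$$

### B. Analysis of One Frame

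A general scheme may choose its updates and delivery times according to the erasures and the data. We handle this by conditioning on those choices. We fix the seed. All estimates below are uniform in the seed and can be averaged over it.

A *$(J,\eta)$-run* consists of integer times $t_0<\dots<t_J$ and $\tau_1<\dots<\tau_J$ with
$$|t_j-t_{j-1}-n|\le\eta n,\qquad |t_j-\tau_j-n|\le\eta n\qquad(1\le j\le J).$$
The run *occurs* if user 1 has decoded $\mathbf u_{\tau_j}$ at time $t_j$ for each $j$. Its $j$th *frame* is $\{t_{j-1}+1,\dots,t_j\}$.

In this subsection, $J$ is fixed, $K\to\infty$ and $\eta\to0$. For each $K$ we are given a scheme, a run, and an event $\mathcal E$ on which the run occurs, with $\mathbb P(\mathcal E)\ge e^{-\sqrt K}$. **All entropies are computed conditionally on $\mathcal E$.** Write $D(Z|Z')$ for the average divergence of the conditioned law of $Z$ given $Z'$ from the original marginal law of $Z$.

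The conditioned law has divergence at most $\sqrt K$ from the original one. Hence
$$D(Z|Z')\le\sqrt K\quad\text{if $Z$ and $Z'$ were originally independent.} \tag{6}$$
In particular, the chain rule gives $\sum_{t\le t_J}D(S_t|\mathbf u,S^{t-1})\le\sqrt K$, where $\mathbf u$ collects all updates up to time $t_J$.

We also use the uniform continuity of conditional entropy [18], combined with Pinsker's inequality. If two laws of $(Y,Z)$ have divergence at most $\delta$, their values of $H(Y|Z)$ differ by at most $\omega(\delta)$. Here $\omega$ is bounded, tends to $0$ at $0$, and depends only on the alphabet of $Y$. Thus $O(K)$ divergences with sum $o(K)$ cause a total entropy error of $o(K)$. It follows that, whenever $Z_t$ is a function of $(\mathbf u,S^{t-1})$,
$$H(Y_{i,t}|Z_t)=h(p_i)+p_iH(X_t|Z_t)+\epsilon_t,\qquad\sum_{t_0<t\le t_J}|\epsilon_t|=o(K). \tag{7}$$

**Lemma 4.** *Let $F$ be frame $j$, and put $a=t_{j-1}$ and $W=\mathbf u_{\tau_j}$. Let $\mathcal T$ be a set of generation times up to $t_J$ with $\tau_j\notin\mathcal T$, and let $C=(X^a,S^a,\mathbf u_{\mathcal T})$. Then*
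$$H(W|C)\ge K\ln Q-o(K), \tag{8}$$
$$H(X_F|C,W,S_{1,F})=o(K). \tag{9}$$
*Moreover, for every initial segment $F'=\{a+1,\dots,b\}$ of $F$,*
$$I(\mathbf u_{\mathcal T};Y_{2,F'}|Y_2^a)\le\Gamma|F'|+o(K). \tag{10}$$

**Proof:** The variable $C$ is determined by the updates other than $W$, the erasures, and the at most $2\eta n$ symbols sent between times $\tau_j$ and $a$. Thus (6) gives (8).

User 1 decodes $W$ by the end of $F$. By (7) and (8),
$$K\ln Q-o(K)\le p_1\sum_{t\in F}\big[H(X_t|C,Y_1^{t-1})-H(X_t|C,W,Y_1^{t-1})\big].$$
Since $p_1|F|=K+o(K)$, this forces
$$\sum_{t\in F}\big[\ln Q-H(X_t|C,Y_1^{t-1})\big]=o(K),\qquad\sum_{t\in F}H(X_t|C,W,Y_1^{t-1})=o(K). \tag{11}$$
The second estimate and the chain rule give (9).

Next, we show that the source makes almost no use of user 2's feedback within the frame. By (6) and (9),
$$D(S_{2,F}|C,W,S_{1,F},X_F)\le\sqrt K+H(X_F|C,W,S_{1,F})=o(K). \tag{12}$$

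For $s\in F'$, put $Z_s=(C,Y_2^{s-1})$ and $V_s=(Y_{1,s+1},\dots,Y_{1,b})$. Replacing user 1's outputs by user 2's, one at a time, gives
$$H(Y_{1,F'}|C)-H(Y_{2,F'}|C)=\sum_{s\in F'}\big[H(Y_{1,s}|Z_s,V_s)-H(Y_{2,s}|Z_s,V_s)\big]. \tag{13}$$

We compare the law of $(Z_s,X_s,S_{1,s},V_s,S_{2,s})$ with the following one. Keep the law of $(Z_s,X_s)$, and draw $S_{1,s}\sim\mathrm{Bernoulli}(p_1)$ independently. Draw $V_s$ from its conditional law given these three variables, arbitrarily where it is undefined. Then draw $S_{2,s}\sim\mathrm{Bernoulli}(p_2)$ independently. The divergence between the two laws is
$$D(S_{1,s}|Z_s,X_s)+D(S_{2,s}|Z_s,X_s,S_{1,s},V_s).$$
The first terms sum to at most $\sqrt K$. The second terms sum to $o(K)$ by (12) and the chain rule, because their conditioning variables are functions of $(C,S_{1,F},X_F,S_2^{s-1})$.

Under the comparison law, the $s$th term of (13) equals
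$$h(p_1)-h(p_2)+(p_1-p_2)H(X_s|Z_s)+\big[p_2I(V_s;X_s|Z_s)-I(V_s;Y_{1,s}|Z_s)\big].$$
The bracket is at most $\gamma$ by Lemma 3. Let $\Sigma=\sum_{s\in F'}H(X_s|Z_s)$. By (7) and (11),
$$H(Y_{1,F'}|C)=|F'|\big(h(p_1)+p_1\ln Q\big)+o(K),$$
$$H(Y_{2,F'}|C)=|F'|h(p_2)+p_2\Sigma+o(K).$$
Substituting into (13) yields $\Sigma\ge|F'|(\ln Q-\gamma/p_1)-o(K)$. The left side of (10) is therefore at most
$$H(Y_{2,F'})-H(Y_{2,F'}|C)\le p_2\big(|F'|\ln Q-\Sigma\big)+o(K)\le\Gamma|F'|+o(K).\qquad∎$$

If $\tau_j\in\mathcal T$, then (7) still gives (10) with $p_2\ln Q$ in place of $\Gamma$.

### C. Analysis of a Run

We return to the original probability law and write $L=L(\Gamma)$.

**Proposition 2.** *Fix $J$ and $\varepsilon>0$. For all sufficiently small $\eta>0$ and then all large $K$, the following holds for every scheme and every $t_0$. With probability at least $1-e^{-\sqrt K/2}$, every $(J,\eta)$-run that starts at $t_0$ and occurs has these properties:*

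*(a) By time $t_J$, user 2 decodes at most $J/L$ updates generated at or after $t_0$.*

*(b) Each of these updates is decoded at least $(L-\varepsilon)n$ slots after its generation.*

**Proof:** Otherwise there are counterexamples with $\eta\to0$ and $K\to\infty$. A violation is specified by a run together with either $\lfloor J/L\rfloor+1$ generation times, or one generation time and one decoding time. The number of such specifications is polynomial in $K$. One of them therefore defines an event $\mathcal E$ of probability at least $e^{-\sqrt K}$. We condition on $\mathcal E$ and pass to a subsequence on which one of the following cases always holds.

*Case 1: (a) fails for a set $\mathcal T$ of $k=\lfloor J/L\rfloor+1$ generation times.* By (6), $H(\mathbf u_{\mathcal T}|Y_2^{t_0})\ge kK\ln Q-o(K)$. At most $k$ frames have $\tau_j\in\mathcal T$. Summing the bounds of Section IV-B over the frames gives
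$$kK\ln Q\le n\big[J\Gamma+k(p_2\ln Q-\Gamma)\big]+o(K).$$
In the limit this says $kL\le J$, a contradiction.

*Case 2: (b) fails for $\mathbf u_\tau$ with $\tau\notin\{\tau_1,\dots,\tau_J\}$.* Let $Z=(X^{t_0},S^{t_J},\mathbf u_{\tau_1},\dots,\mathbf u_{\tau_J})$. Summing (9) with $\mathcal T=\emptyset$ gives $H(X^{t_J}|Z)=o(K)$. Since user 2 decodes $\mathbf u_\tau$, we get $H(\mathbf u_\tau|Z)=o(K)$. But $\tau\ge t_0$, so $\mathbf u_\tau$ and $Z$ were originally independent. This contradicts (6).

*Case 3: (b) fails for $\mathbf u_{\tau_j}$, decoded at time $t$.* By (8), $H(\mathbf u_{\tau_j}|Y_2^{t_{j-1}})\ge K\ln Q-o(K)$. Apply (10) to the later frames with $\mathcal T=\{\tau_j\}$. We obtain
$$K\ln Q\le np_2\ln Q+\Gamma\,(t-t_j)^++o(K).$$
Thus $t-t_j\ge(L-1)n-o(K)$, and so $t-\tau_j\ge Ln-o(K)$, a contradiction. ∎

### D. Bound on $\Delta_2$

It remains to show that runs cover almost all of the time axis when user 1 is optimal to first order. Fix $J$ and $\varepsilon<1/2$, and take $\eta\le\varepsilon$ as in Proposition 2. Below, $T\to\infty$ first and then $K\to\infty$.

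Cut $[0,T]$ at the $N_T$ times where $\delta_1$ drops. Each drop delivers a different update, so
$$\mathbb E[N_T]\,K\ln Q\le\sum_\tau I(\mathbf u_\tau;Y_1^T)\le I(\mathbf u_0,\dots,\mathbf u_{T-1};Y_1^T)\le p_1T\ln Q .$$
Hence $\mathbb E[N_T]\le T/n$.

For each resulting interval, let $x$ be its length and $y$ the age at its start. Call the interval *early* if $y<n-K^{3/4}$. Call it *tight* if $|x-n|\le\eta n$ and $|y-n|\le\eta n$.

Early intervals are rare. Fix the erasures and all updates except $\mathbf u_\tau$. If user 1 has received $k$ symbols since time $\tau$, then at most $Q^k$ values of $\mathbf u_\tau$ lead to decoding. By Hoeffding's inequality, $n-K^{3/4}$ slots give $k\le K-p_1K^{3/4}/2$, except with probability $e^{-\Omega(\sqrt K)}$. The expected number of early intervals is thus at most $1+Te^{-\Omega(\sqrt K)}$.

Assign to each interval the cost
$$c=x\,(y-n+K^{3/4})+\tfrac12(x-n)^2+4n^2\,\mathbf 1\{\text{early}\}.$$
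For an early interval, $c\ge xn+\frac12(x-3n)^2\ge n\max(x,n)$. For any other interval, both remaining terms are nonnegative. If such an interval is not tight, then $|x-n|>\eta n$ or $y>(1+\eta)n$. It follows that $c\ge0$ always, and
$$c\ge\tfrac14\eta^2n\max(x,n)\quad\text{if the interval is not tight.} \tag{14}$$

On the other hand,
$$\sum c=\int_0^T\delta_1(t)\,dt-2nT+\tfrac12(N_T+1)n^2+K^{3/4}T+4n^2\,\#\{\text{early}\}.$$
Taking expectations gives
$$0\le\limsup_{T\to\infty}\frac{\mathbb E\sum c}{nT}\le\frac{\Delta_1}{n}-\frac32+o(1). \tag{15}$$
This proves the lower bound on $\Delta_1$ stated in Section II. When $\Delta_1/n\to3/2$, the right side of (15) tends to zero.

Collect the intervals into consecutive groups of $J$. Call a group *good* if its intervals and the following interval are all tight. A good group is a run that occurs. A non-tight interval spoils at most two groups, so the groups that are not good have total length at most
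$$2Jn+(4J+1)\sum_{\text{not tight}}\max(x,n).$$
By (14) and (15), their expected share of $[0,T]$ vanishes. So does the share of good groups that violate Proposition 2, whose expected total length is at most $2JnTe^{-\sqrt K/2}$.

Consider any remaining group. Let it start at $t_0$ and have length $w\ge(1-\varepsilon)Jn$, and put $\lambda=(L-\varepsilon)n$. The function $\min\{\delta_2(t),t-t_0\}$ starts at zero and has unit slope. It has $k\le J/L$ drops, each to a value of at least $\lambda$. If its linear pieces have lengths $x_0,\dots,x_k$, its integral is at least
$$\frac12\sum_{i=0}^kx_i^2+\lambda(w-x_0)\ \ge\ \frac{(w-\lambda)^2}{2(k+1)}+\lambda w-\frac{\lambda^2}{2},$$
by the Cauchy–Schwarz inequality applied to $x_0-\lambda,x_1,\dots,x_k$. The average of $\delta_2/n$ over the group is therefore at least
$$\frac{(1-\varepsilon)J-2L}{2(J/L+1)}+L-\varepsilon-\frac{L^2}{2(1-\varepsilon)J}.$$
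This tends to $3L/2$ as $J\to\infty$ and $\varepsilon\to0$. We have proved the following theorem.

**Theorem 2.** *For all $Q\ge2$ and $0<p_2<p_1<1$, we have $p_1\Delta^*\ge\frac32L(\Gamma)$.*

## V. Comparison of the Two Bounds

Let $\Lambda(\theta)=\ln(1+(Q-1)\theta)$, so that $\rho=\ln Q/\Lambda(r)$. Since $\Lambda$ is increasing and concave, $1\le\rho\le1/r$.

**Lemma 5.** *If $a,\theta\in[0,1]$ and $\beta=1-a+a\theta$, then*
$$(1-a)\Lambda(\theta)\le\varphi(\beta)-a\varphi(\theta)\le(1-a)\Lambda(\beta). \tag{16}$$
*If $0\le\beta\le r$, then $\varphi(\beta)\ge\beta^2\Lambda(r)/(2r)$.*

**Proof:** The function $\varphi$ is convex, with $\varphi'(\theta)=(1-1/Q)[\Lambda(\theta)-\ln(1-\theta)]$. Its tangent line at $\theta$ takes the value $\Lambda(\theta)$ at $1$. The tangent lines at $\theta$ and at $\beta$ give the two sides of (16).

Next, $-(Q-1)\ln(1-v)\ge\Lambda(v)$, so $\varphi'(v)\ge\Lambda(v)\ge v\Lambda(r)/r$ for $v\le r$. Integration gives the last claim. ∎

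### A. All Channels and Alphabets

**Lemma 6.** *Let $\Gamma_0=p_2^2q_1\Lambda(r)/p_1$. Then $\Gamma\le\Gamma_0$ and $G\ge\Gamma_0/26$.*

**Proof:** At the maximizer of (3), we have $\beta=q_1+p_1\theta\le r$ by Lemma 2. By (16),
$$\gamma\le p_2[\varphi(\beta)-p_1\varphi(\theta)]\le p_2q_1\Lambda(r).$$

For the bound on $G$, set $\theta=0$ in (2). If $q_2\ge1/4$, take $\ell=1$. Lemma 5 and $1-q_2q_1^2\le1-q_1^3\le3p_1$ give
$$G\ge\frac{p_2^2q_1q_2\Lambda(r)}{2(1-q_2q_1^2)}\ge\frac{\Gamma_0}{24}.$$
If $q_2<1/4$, take $\ell=\lfloor1/(2q_2)\rfloor$, so that $x=\ell q_2\in[1/4,1/2]$. Then $p_2^{\ell-1}\ge1-x$ and $\frac34\ell q_1\le\beta\le r$. Keeping only the term $k=1$ and using $p_1>3/4$, we get
$$G\ge\frac9{32}\,x(1-x)\,p_2^2q_1\Lambda(r)\ge\frac{81}{2048}\,\Gamma_0\ge\frac{\Gamma_0}{26}.\qquad∎$$

**Theorem 3.** *For all $Q\ge2$ and $0<p_2<p_1<1$, with $L_0$ and $\rho$ as in (1),*
$$\tfrac38\,L_0\,\rho\le p_1\Delta^*\le41\,L_0\,\rho .$$
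*In particular, for $Q=2$, the quantity $p_1\Delta^*$ is within absolute constant factors of $\big(\frac{p_1q_2}{p_2q_1}\big)^2$.*

**Proof:** Let $\sigma=(1-r)/p_1$, which lies in $(0,1]$. Then $L(\Gamma_0)=1+\sigma L_0\rho$. Theorem 1 and Lemma 6 give $p_1\Delta^*\le2+39L_0\rho\le41L_0\rho$.

For the lower bound, Theorem 2 and Lemma 6 reduce the claim to $L(\Gamma_0)\ge L_0\rho/4$. This is clear if $\sigma\ge1/4$. Otherwise $r>3/4$ and $p_1-p_2\le1-r<p_1/4$, so $L_0\rho\le(4/3)^4<4$, and the inequality holds again.

For $Q=2$, we have $(\ln2)/r\le\rho\le1/r$. ∎

### B. Reliable Links

Define
$$g(r)=\max_{\theta\in[0,1]}\,[\,r\Lambda(\theta)-\varphi(\theta)\,].$$

**Lemma 7.** *For $0<s\le1$, we have $g(sr)\ge s^2g(r)$.*

**Proof:** Use the variable $m=\theta+(1-\theta)/Q$, so that $\Lambda=\ln(Qm)$ and $\varphi=f(m):=d(m\|1/Q)$. At the maximizer, $r=mf'(m)$ and $g'(r)=\Lambda$. It suffices to prove $rg'\le2g$, that is, $mf'\Lambda-2f\ge0$ for $m\ge1/Q$.

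This expression vanishes at $m=1/Q$, and its derivative is $f'\Lambda+\Lambda/(1-m)-f'$. The derivative is nonnegative, because $m\Lambda\ge m-1/Q$ implies
$$0\le f'=\Lambda+\ln\frac{1-1/Q}{1-m}\le\Lambda+\frac{m-1/Q}{1-m}\le\frac{\Lambda}{1-m}.\qquad∎$$

**Theorem 4.** *Let $Q\ge2$ and $0<q_1<q_2<1/16$, and put $M=(1-r)\ln Q/g(r)$. Then*
$$\frac32+\frac{3M}{2}\le p_1\Delta^*\le2+\frac{3M}{2(1-4\sqrt{q_2})}.$$
*If $Q$ is fixed, $q_2\to0$ and $q_1/q_2\to0$, then*
$$\Delta^*\sim\frac{3\ln Q}{Q-1}\Big(\frac{q_2}{q_1}\Big)^2 .$$

**Proof:** With $\beta=q_1+p_1\theta$, (16) gives $p_2\varphi(\beta)-p_1\varphi(\theta)\le q_1\Lambda(\beta)-q_2\varphi(\beta)$. Hence $\Gamma\le q_2g(r)$, and Theorem 2 gives the lower bound.

For the upper bound, keep the term $k=1$ in (2) and apply (16) with $a=p_1^\ell$. Since $1-p_1^\ell\ge\ell q_1p_2^{\ell-1}$ and $1-p_2^{\ell+1}\le(\ell+1)q_2$, we obtain
$$G\ge\max_\theta\Big[q_1p_2^{2\ell}\Lambda(\theta)-\frac{\ell+1}{\ell}q_2\varphi(\theta)\Big]=\frac{\ell+1}{\ell}\,q_2\,g\Big(\frac{\ell\,p_2^{2\ell}}{\ell+1}\,r\Big).$$
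By Lemma 7,
$$G\ge\frac{\ell}{\ell+1}\,p_2^{4\ell}\,q_2g(r)\ge\Big(1-\frac1{\ell+1}-4\ell q_2\Big)q_2g(r).$$
The choice $\ell=\lfloor1/(2\sqrt{q_2})\rfloor$ gives $G\ge(1-4\sqrt{q_2})\,q_2g(r)$, and Theorem 1 applies.

Finally, fix $Q$. As $\theta\to0$, we have $\Lambda(\theta)\sim(Q-1)\theta$ and $\varphi(\theta)\sim(Q-1)\theta^2/2$. The maximizer defining $g(r)$ tends to zero with $r$, so $g(r)\sim(Q-1)r^2/2$. ∎

## VI. Numerical Results

We evaluate the bounds for binary symbols. The first row uses a channel from the simulations of [6]. There $\Gamma\approx0.0149$, and $\ell=1$, $\theta=0.065$ give $G\ge0.0090$. The second row uses Theorem 4 with $g(0.1)\approx0.00456$.

| $(p_1,p_2)$ | Achievable $\Delta_2/K$ with shared acknowledgments | Lower bound on $\Delta^*$ | Upper bound on $\Delta^*$ |
|---|---|---|---|
| $(0.7,\ 0.4)$ | 13.9 | 32.0 | 52.4 |
| $(0.999,\ 0.99)$ | 15.8 | 206 | 345 |

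On these two channels, withholding the strong user's acknowledgments multiplies the weak user's optimal AoI by more than $2.3$ and $13$, respectively.

## VII. Discussion and Extension

The linear growth in $K$ found in [6] survives without headers, for every alphabet. Its coefficient, however, is multiplied by a factor of order $\rho$, and no coding scheme avoids this. The lower bound applies in particular to schemes that preserve the strong user's AoI exactly, as in [6]. Our construction preserves it only to first order and uses random codebooks.

The exact value of $\Delta^*$ for general erasure probabilities remains open. It would also be useful to know how quickly the factor $\rho$ disappears when the strong user accepts a fixed relative increase in its AoI.
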